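# Distribution-Free Learning of Mixed Multinomial Logit Models from Panels of Dimension-Free Length

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixed multinomial logit (MMNL) model, each decision maker belongs to one of $K$ latent types and chooses repeatedly from menus of $M$ items, each described by $d$ attributes. We ask how many choices per decision maker an efficient algorithm needs when the menus change over time. We show that this number need not depend on $d$, on the size of the taste vectors, or on the distribution of the menus.

Suppose that menus are drawn independently, and independently of type, from an arbitrary unknown distribution. Suppose also that attribute vectors have norm at most 1 and taste vectors have norm at most $B$. For every fixed integer $t\ge1$, we give an algorithm that uses $\tilde O\big((K/\epsilon)^{3/t}M^2\epsilon^{-5}\big)$ choices per decision maker and learns the distribution of the types' choice probabilities to expected transportation error $\epsilon$. The number of decision makers and the number of real arithmetic operations are polynomial in $d$, $M$, $K$, $1/\epsilon$ and $\log B$. No separation between types is required, and the estimated choice probabilities need not have logit form.

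If the types are separated and their weights are bounded below, we also recover the exact segmentation of a sample. We then output a genuine MMNL model of any desired accuracy, with a panel length that grows only logarithmically in $d$, $\log B$ and the inverse accuracy.

## 1 Introduction

Repeated choices make consumer heterogeneity visible, but most households make few purchases, and prices and assortments change between them. Hu [2022] proposed a way to pool such short histories: pick a random decision maker as a seed, collect a subsample of people who choose as she does, and fit one logit model to the subsample. Similarity is measured by comparing choice frequencies, which presumes that everyone faces the same menu. That thesis also identifies two further difficulties: attributes change over time, and estimated taste vectors can run off to infinity, producing *boundary types*.

This paper shows that short histories can be pooled in polynomial time when no two menus are alike and the types are nearly deterministic.

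### 1.1 MMNL Formulation

A menu is a tuple $Z=(z_1,\dots,z_M)$ of vectors in $\mathbb R^d$. Type $k\in[K]$ has population weight $\alpha_k$ and chooses item $j$ with probability

$$q_k(Z,j)=\frac{\exp(\beta_k\cdot z_j)}{\sum_{i=1}^M\exp(\beta_k\cdot z_i)}.$$

Fitting each decision maker separately takes on the order of $d$ choices in general. The usual remedy is to group people by the average attributes of the items they choose. Guarantees for that approach require the types' averages to be far apart relative to their covariance, and this can fail badly.

For example, let $z_1=-z_2=x/2$, where $x=\pm e_I+g/d^2$ and the sign, the index $I\in[d]$ and the vector $g\in\{\pm1\}^d$ are uniform. The types $\beta=\pm d^3e_1$ almost always make opposite choices. The attributes are isotropic and have nearly constant length. Yet the two averages differ by $\Theta(1/d)$, while the standard deviation in every direction is $\Theta(1/\sqrt d)$. Such guarantees therefore need $\Omega(d)$ choices per person here. An algorithm that works for every menu distribution has to discover better statistics from the data.

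### 1.2 Literature Review

The EM algorithm [Train, 2008] and the conditional gradient method [Jagabathula et al., 2020] are standard estimators, but neither has a polynomial-time guarantee for recovering the types. Chierichetti et al. [2018] and Tang [2020] learn two types from chosen slates. Li et al. [2026] study nonparametric maximum likelihood for mixtures of logistic regressions.

With one fixed menu, the problem is to learn a mixture of discrete distributions from grouped samples [Rabani et al., 2014, Li et al., 2015, Fan and Li, 2023]. These algorithms work with an explicit finite set of outcomes. Here an outcome is a menu together with a choice, and the set of outcomes may be continuous.

The closest results with varying covariates concern mixed linear regression. Kong et al. [2020a] use batches of size about $\sqrt K$, and Kong et al. [2020b] trade batch size against running time through higher moments. Jain et al. [2024] allow hypercontractive covariates with bounded condition number. Diakonikolas and Kane [2024] treat single observations with Gaussian covariates; see also arXiv:2612.50967. For halfspaces that share a low-dimensional representation, Aliakbarpour et al. [2024] prove distribution-free sample bounds with a dimension-free number of examples per task, but give no polynomial-time algorithm.

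**Table 1.1: Learning mixtures from repeated observations**

| Work | Menus or covariates | Observations per person | Guarantee |
|---|---|---|---|
| Hu [2022], Theorem 3.1 | one menu | independent of $d$ | stated for separated types |
| Fan and Li [2023] | one menu | $2K-1$ | $(K/\epsilon)^{O(K)}$ people |
| Kong et al. [2020a], Jain et al. [2024] | moment and conditioning assumptions | about $\sqrt K$ | polynomial time, linear regression |
| Aliakbarpour et al. [2024] | arbitrary | independent of $d$ | sample bounds, halfspaces |
| This paper, fixed $t$ | arbitrary, independent of type | $\tilde O((K/\epsilon)^{3/t}M^2\epsilon^{-5})$ | polynomial time |

To our knowledge, no earlier algorithm was distribution-free and polynomial in both $K$ and $d$ with a panel length independent of $d$, even for binary choice.

Several of our ingredients are borrowed:

- Seeds and subsamples come from Hu [2022].
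- Comparing two samples through a projected tensor power follows Liu and Li [2022].
- Reweighting by polynomials is familiar from sum-of-squares rounding [Barak et al., 2017].
- Outlier removal is due to Blum et al. [1998] and Dunagan and Vempala [2004].
- Adding a feature whenever it correlates with a residual is the principle of multicalibration [Hébert-Johnson et al., 2018].
- Testing a predictor on regions defined by its own values is used by Chen et al. [2020] for misspecified binary models.

### 1.3 Overview

The algorithm maintains $K$ nonlinear features of a menu and a choice. Each type has a linear approximation in these features, which the short panel does not let us compute precisely. Two new steps get around this.

First, we find a *subregion* containing most menus, on which a seed's estimate is close to her type's approximation almost pointwise. The panel length governs how close the estimate is. The probability of exceptional menus can be made as small as we like by adding decision makers.

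Second, we build a test from the independence of irrelevant alternatives (IIA) within a type. The test depends on the unknown taste vector and the unknown approximation, but only bilinearly, so it lies in a small space that we can write down. Either the seed's estimate is accurate, or this space contains a feature that improves the approximation. The improvement may be tiny, but it can be extracted from just two choices per person.

Section 2 formulates the problem, Section 3 gives the algorithm, and Section 4 proves the guarantees.

## 2 Problem Formulation

### 2.1 Model Assumption

**Assumption 2.1.** All attribute vectors satisfy $|z_j|\le1$, and all taste vectors satisfy $|\beta_k|\le B$ for a known $B\ge3$.

Here $|\cdot|$ is the Euclidean norm, and $M\ge2$. Our bounds depend on $B$ only through $\log B$, so exponentially large tastes are allowed. Weights may be zero, so $K$ need only be an upper bound on the number of types.

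### 2.2 Data Assumption

**Assumption 2.2.** Decision makers are independent. Each draws a hidden type $k$ with probability $\alpha_k$ and reports $T$ independent pairs $(Z,y)$, where $Z\sim\mathcal D$ and $y\sim q_k(Z,\cdot)$. The distribution $\mathcal D$ is arbitrary, unknown and common to all types.

The symbols $\mathbb E$ and $\mathbb P$, applied to functions and sets of menus, refer to $\mathcal D$. We write $\mathbb E_k$ for expectation over one pair from type $k$. For functions of a menu and an item, put

$$\langle f,g\rangle=\mathbb E\sum_jf(Z,j)g(Z,j),\qquad \|f\|^2=\langle f,f\rangle,\qquad \operatorname{dist}(f,g)=\tfrac12\,\mathbb E\sum_j|f(Z,j)-g(Z,j)|.$$

Thus $\mathbb E_kf=\langle q_k,f\rangle$, $\mathbb E_kf^2\le\|f\|^2$ and $\operatorname{dist}(f,g)\le\frac12\sqrt M\|f-g\|$. We abbreviate $f(Z,j)$ to $f_j$ when the menu is understood. Running time counts operations on real numbers, including elementary functions and eigendecompositions.

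### 2.3 Frames and Parameters

The inputs are an integer $t\ge1$, numbers $\epsilon,\delta\in(0,\frac12)$, and a weight threshold $0<\alpha_0\le1/K$. The following parameters do not involve $d$ or $B$:

$$\theta=\frac{\epsilon}{11},\quad \eta=\frac{\theta^2}{4M},\quad H=\frac K\theta,\quad \Lambda=\Big(\frac2{\alpha_0}\Big)^{1/t},\quad \rho^2=\frac{\theta\eta^2}{19\Lambda},\quad \zeta=\frac{\alpha_0\rho^2}{8}\Big(\frac{\eta^2}{4H}\Big)^t,\quad \zeta_0=\frac{\zeta\delta}{16K}.$$

The remaining parameters will not affect the panel length:

$$X=2+\log\frac M\theta,\qquad \Gamma=\frac{2M^2(d+1)}{\theta}\log(1+4B^2X^2),\qquad \tau=\frac{\rho^2}{1024\,\Gamma^2},\qquad \gamma=\frac{\tau}{2\Gamma H},$$

$$R=\Big\lceil\frac{8\Gamma^2}{\tau^2\delta}\Big\rceil,\qquad L=8KR,\qquad \delta'=\frac{\delta}{20R(t+M^2)}.$$

**Definition 2.1.** A *frame* is a map $\phi(Z,j)\in\mathbb R^K$ with $|\phi|\le L$ and $\mathbb EF(Z)\preceq I$, where $F(Z)=\sum_j\phi(Z,j)\phi(Z,j)^\top$. For a frame, define

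$$m_l=\mathbb E_l\phi,\qquad p_l=m_l\cdot\phi,\qquad G_l(\phi)=\|q_l\|^2-|m_l|^2,\qquad |v|_Z^2=v^\top F(Z)v .$$

A menu is *ordinary* if $\operatorname{tr}F(Z)\le H$.

The function $p_l$ is the linear approximation of type $l$, and $G_l$ is its *gap*. We have $\|v\cdot\phi\|\le|v|$ for every $v$, and $\langle q_l,p_l\rangle=|m_l|^2$. It follows that

$$|m_l|\le\|q_l\|\le1,\qquad \mathbb E_l\phi\phi^\top\preceq I,\qquad \|q_l-p_l\|^2\le G_l(\phi)\le1. \tag{2.1}$$

By Markov's inequality, a menu is ordinary with probability at least $1-\theta$.

To *estimate* a quantity means to average a bounded unbiased statistic over fresh decision makers, or to take a ratio of two such averages. We use enough people that Hoeffding's inequality gives the stated accuracy, in Euclidean or operator norm, with probability $1-\delta'$. For a ratio we state a lower bound on the denominator, and claim accuracy only when that bound holds. Polynomials in the $m_l$ can be estimated in this way because one person's choices are independent given her type.

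**Fact 2.1.** Let $C\succeq0$ have rank at most $n$, and let $\hat C$ be symmetric with $\|\hat C-C\|_{\rm op}\le\xi$. Let $\Pi$ project onto the top $n$ eigenvectors of $\hat C$, or onto the whole space if its dimension is smaller. If $C\succeq vv^\top$, then $|(I-\Pi)v|^2\le2\xi$.

Indeed, Weyl's inequality gives $\hat C\preceq\xi I$ on the range of $I-\Pi$, so $C\preceq2\xi I$ there.

## 3 The Subregion Boosting Algorithm

### 3.1 The SRB Algorithm

**Algorithm 1: Subregion Boosting (SRB)**

1. Start with $\phi^{(1)}=0$.
2. For each round $n=1,\dots,R$, with $\phi=\phi^{(n)}$:
   - Build the acceptance rule of Section 3.2.
   - Draw $\lceil2\alpha_0^{-1}\log(1/\delta')\rceil$ seeds and compute their centers.
   - Construct the subregions of every seed (Section 3.3).
   - Collect the tests of all seeds and subregions into one vector $\psi$ (Section 3.4).
   - Compress $(\phi,\psi)$ into $\phi^{(n+1)}$ (Section 3.5).
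3. Choose $n^*$ uniformly from $[R]$. Keep $\phi^{(n^*)}$, its acceptance rule, and a fresh sample for computing centers.

**Output:** the rule that treats a new decision maker as a seed, computes her center $c$, and returns the Euclidean projection $\hat q(Z,\cdot)$ of $c\cdot\phi^{(n^*)}(Z,\cdot)$ onto the probability simplex.

### 3.2 Subsample Construction

Using pairs of decision makers, estimate

$$C_t=\sum_{k,l}\alpha_k\alpha_l\,(m_k-m_l)^{\otimes t}\big((m_k-m_l)^{\otimes t}\big)^\top$$

to accuracy $\zeta_0^2\rho^{2t}/8$. Let $\Pi$ project onto the top $K^2$ eigenvectors of the estimate, as in Fact 2.1.

Put $b=\lceil256\,tK^{2/t}/\rho^2\rceil$. A *vote* on two decision makers uses $t$ disjoint blocks of $b$ choices from each. Let $Y_i$ be the difference between their averages of $\phi$ on block $i$. The vote is yes if

$$|\Pi(Y_1\otimes\dots\otimes Y_t)|\le\rho^t/4 .$$

A seed *accepts* another decision maker if a strict majority of $\lceil8\log(1/\zeta_0)\rceil$ votes, taken on disjoint choices, is yes. A further $2t$ choices per person are held out, so that

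$$T=tb\,\lceil8\log(1/\zeta_0)\rceil+2t. \tag{3.1}$$

Given the seed's choices, let $\pi_l$ be the probability that she accepts a person of type $l$. Use the held-out choices of accepted people to estimate $\sum_l\alpha_l\pi_lm_l/\sum_l\alpha_l\pi_l$ to accuracy $\rho$, with denominator bound $\alpha_0/2$. The seed's *center* $c$ is the projection of this estimate onto the unit ball.

### 3.3 Subregion Construction

For each seed, draw independent pools $\mathcal P_1,\dots,\mathcal P_{t-1}$ of $\lceil\gamma^{-1}\log(1/\delta')\rceil$ menus each. Consider every tuple of ordinary menus $Z_1\in\mathcal P_1,\dots,Z_h\in\mathcal P_h$ with $0\le h\le t-1$. Define

$$w_l=\alpha_l\pi_l\prod_{i=1}^h|m_l-c|_{Z_i}^2,\qquad S=\frac{\sum_lw_l(m_l-c)(m_l-c)^\top}{\sum_lw_l}.$$

The numerator and denominator involve polynomials of degree at most $2t$ in $m_l$, so the held-out choices provide unbiased statistics for them. Compute an estimate $\hat S$ of $S$ to accuracy $\rho^2/H$, with denominator bound $\alpha_0\eta^{2t}/2$. The tuple's *subregion* is

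$$\mathcal K=\{Z\text{ ordinary}:\operatorname{tr}(\hat SF(Z))\le18\rho^2/\theta\}.$$

### 3.4 The Tests

Fix a seed and one of her subregions $\mathcal K$. Let $\tilde p=c\cdot\phi$, and let $a(Z,\cdot)$ be the projection of $\tilde p(Z,\cdot)$ onto the simplex. The first two tests are

$$\tilde p-a\qquad\text{and}\qquad \mathbf 1\{a(Z,y)<\theta/M\}. \tag{3.2}$$

For each pair of items $i<j$, set

$$W=\{Z\in\mathcal K:\ |\tilde p(Z,\cdot)-a(Z,\cdot)|\le\eta,\ \ a_i,a_j\ge\theta/M\},\qquad x=\Big(z_i-z_j,\ \log\frac{a_i}{a_j}\Big).$$

On $W$ we have $|x|\le X$.

Next we *trim* $W$. Draw $n_0$ fresh menus, where $n_0$ is a large constant times $\Gamma^2(d^2+\log(1/\delta'))$, and keep those in $W$. Put

$$\Sigma=\frac{I}{4B^2}+\frac1{n_0}\sum_{\rm kept}xx^\top.$$

While some kept menu has $x^\top\Sigma^{-1}x>\Gamma$, discard it and update $\Sigma$. With the final $\Sigma$, let $\bar x=\Sigma^{-1/2}x$ and $W'=\{Z\in W:|\bar x|^2\le\Gamma\}$.

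The tests for the pair $i<j$ are the coordinates of

$$\mathbf 1_{W'}\;\bar x\otimes\big(\phi(Z,j)\mathbf 1_{y=i}-\phi(Z,i)\mathbf 1_{y=j}\big)\qquad\text{and}\qquad \mathbf 1_{W'}\,(\bar x\otimes\bar x)\big(a_j\mathbf 1_{y=i}+a_i\mathbf 1_{y=j}\big). \tag{3.3}$$

### 3.5 Compression

Let $\Psi=(\phi,\psi)$ and $A=\mathbb E\sum_j\Psi(Z,j)\Psi(Z,j)^\top$.

1. Estimate $A$ to accuracy $1/(8R)$ and add $I/(8R)$. Call the result $\hat A$, and put $\Psi'=\hat A^{-1/2}\Psi$.
2. Using two choices per person, estimate $C=\sum_l\alpha_l(\mathbb E_l\Psi')(\mathbb E_l\Psi')^\top$ to accuracy $\alpha_0/(8R)$. Let the columns of $V$ be the top $K$ orthonormal eigenvectors of the estimate.
3. Return $\phi'=V^\top\Psi'\,\mathbf 1\{|V^\top\Psi'|\le L\}$.

## 4 Theory of the SRB Algorithm

We begin with the main result and its two consequences.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold. Let $t\ge1$ be an integer, $\epsilon,\delta\in(0,\frac12)$ and $0<\alpha_0\le1/K$. SRB uses*

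$$T=O\Big(t^3\,\alpha_0^{-3/t}\,M^2\,\epsilon^{-5}\log\frac{M}{\alpha_0\epsilon\delta}\Big)$$

*choices per decision maker. The number of decision makers, the running time, and the time to evaluate $\hat q$ are at most*

$$\Big(\frac{dM\log B}{\alpha_0\epsilon\delta}\Big)^{O(t)}.$$

*Let $k$ be any type with $\alpha_k\ge\alpha_0$. Applied to the $T$ choices of a new decision maker of type $k$, the output rule returns $\hat q$ with $\operatorname{dist}(\hat q,q_k)\le\epsilon$ with probability at least $1-\delta$. The probability is over the panel, her choices and the algorithm.*

For fixed $t$ the running time is polynomial. Taking $t=\lceil\log(2/\alpha_0)\rceil$ gives a panel length polylogarithmic in $1/\alpha_0$, in quasi-polynomial time.

**Corollary 4.1 (Arbitrary mixtures).** *Under Assumptions 2.1 and 2.2, run SRB with $\alpha_0=\epsilon/K$ and $\delta=\epsilon$, and apply its rule to $\lceil K/\epsilon^2\rceil$ new decision makers. The uniform distribution on their estimates has expected transportation distance at most $4\epsilon$ from the distribution giving mass $\alpha_k$ to $q_k$. The transportation cost is $\operatorname{dist}$.*

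**Corollary 4.2 (Separated mixtures).** *Under Assumptions 2.1 and 2.2, suppose that all $K$ weights are at least $\alpha_0$ and that $\operatorname{dist}(q_k,q_l)\ge\Delta$ for $k\ne l$, where $\alpha_0$ and $\Delta$ are known. For $\omega,\delta\in(0,\frac12)$, let $n$ be a large constant times $\frac{d}{\alpha_0\omega^2}\log\frac{dB}{\alpha_0\omega\delta}$. Then*

$$T=O\Big(t^3\alpha_0^{-3/t}M^2\Delta^{-5}\log\frac{Mn}{\Delta\delta}\Big)$$

*choices per person, and $(Mn/(\Delta\delta))^{O(t)}$ people and operations, suffice for the following with probability $1-\delta$. A sample of $n$ decision makers is partitioned exactly by type. Moreover, we obtain weights $\hat\alpha_k$ and taste vectors $\hat\beta_k$ such that, after relabeling, $|\hat\alpha_k-\alpha_k|\le\omega$ and the logit model with parameter $\hat\beta_k$ is within distance $\omega$ of $q_k$, for all $k$.*

The proof of the theorem rests on four properties of a round.

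1. A typical seed of type $k$ has a center close to $m_k$ (Lemma 4.1).
2. On one of her subregions, $\tilde p$ is almost pointwise close to $p_k$ (Lemma 4.2).
3. If no test correlates with $q_k-p_k$, her estimate is accurate (Lemma 4.4).
4. If some test does correlate, the gap decreases (Lemma 4.6).

From now on, fix a type $k$ with $\alpha_k\ge\alpha_0$ and write $q=q_k$, $p=p_k$ and $r=q-p$. Each lemma assumes that the estimates used in its proof have their stated accuracy. Section 4.4 adds up the failure probabilities.

### 4.1 Subsamples and Subregions

Call a type $l$ *far* if $|m_l-m_k|\ge\rho$. Call a seed of type $k$ *good* if

$$\pi_k\ge\tfrac12\qquad\text{and}\qquad\sum_{l\text{ far}}\alpha_l\pi_l\le\zeta.$$

**Lemma 4.1.** *A seed of type $k$ is good with probability at least $1-\delta/4$. The center of a good seed satisfies $|c-m_k|\le3\rho$.*

*Proof.* Consider one vote on decision makers of types $k$ and $l$. By (2.1), the $Y_i$ are independent with mean $\mu=m_k-m_l$ and covariance at most $(2/b)I$. Put $Y=Y_1\otimes\dots\otimes Y_t$.

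If $l=k$, then $\mathbb E|\Pi Y|^2\le K^2(2/b)^t$. By Markov's inequality, the vote is no with probability at most $16K^2(2/(b\rho^2))^t\le1/4$.

Now let $l$ be far, with $\alpha_l\ge\zeta_0$. Fact 2.1 gives $|(I-\Pi)\mu^{\otimes t}|\le\rho^t/2$. Let $v$ be the unit vector along $\Pi\mu^{\otimes t}$. Then $v\cdot Y\le|\Pi Y|$, and $v\cdot Y$ has mean at least $|\mu|^t/2$. The covariance of $Y$ is $(\mu\mu^\top+\operatorname{Cov}Y_1)^{\otimes t}-(\mu\mu^\top)^{\otimes t}$. Its operator norm is at most

$$(|\mu|^2+2/b)^t-|\mu|^{2t}\le|\mu|^{2t}\big(e^{2t/(b\rho^2)}-1\big)\le|\mu|^{2t}/64 .$$

By Chebyshev's inequality, the vote is yes with probability at most $1/4$.

In both cases the majority errs with probability at most $\zeta_0$. Averaging over the seed's choices, $1-\pi_k$ has mean at most $\zeta_0$. The sum $\sum_{l\text{ far}}\alpha_l\pi_l$ has mean at most $(K+1)\zeta_0$, since types lighter than $\zeta_0$ contribute at most $K\zeta_0$. By Markov's inequality, the seed fails to be good with probability at most $2\zeta_0+2K\zeta_0/\zeta\le\delta/4$.

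For a good seed, the weighted mean of the $m_l$ is within $\rho+4\zeta/\alpha_0\le2\rho$ of $m_k$. Estimation adds at most $\rho$, and projection onto the unit ball does not increase the error. ∎

**Lemma 4.2.** *For a good seed, with probability at least $1-t\delta'$ over the pools, one of her subregions satisfies*

$$\mathbb P(\mathcal K)\ge1-2\theta\qquad\text{and}\qquad\mathbb P(\mathcal B)\le\gamma,\qquad\text{where }\mathcal B=\{Z\in\mathcal K:|m_k-c|_Z>\eta\}.$$

*Proof.* Call a tuple *admissible* if each of its menus is ordinary and satisfies $|m_k-c|_{Z_i}>\eta$. The empty tuple is admissible.

For an admissible tuple, $w_k\ge\alpha_0\eta^{2t}/2$, and the far types have total weight at most $\zeta(4H)^t$. The other types lie within $4\rho$ of $c$, and all types lie within 2 of $c$. Therefore

$$\operatorname{tr}S\le16\rho^2+\frac{8\zeta(4H)^t}{\alpha_0\eta^{2t}}=17\rho^2 .$$

On ordinary menus, $\operatorname{tr}(\hat SF)$ is within $\rho^2$ of $\operatorname{tr}(SF)$. An ordinary menu outside $\mathcal K$ thus has $\operatorname{tr}(SF)>17\rho^2/\theta$. Since $\mathbb E\operatorname{tr}(SF)\le\operatorname{tr}S$, Markov's inequality gives $\mathbb P(\mathcal K)\ge1-2\theta$. On $\mathcal K$ we have

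$$\operatorname{tr}(SF)\le19\rho^2/\theta=\eta^2/\Lambda.$$

Appending a menu $Z\in\mathcal B$ keeps the tuple admissible. It multiplies the share $w_k/\sum_lw_l$ by

$$\frac{|m_k-c|_Z^2}{\operatorname{tr}(SF(Z))}>\Lambda .$$

Start from the empty tuple, whose share is at least $\alpha_0/2$. Suppose the current tuple has length $h<t-1$ and $\mathbb P(\mathcal B)>\gamma$. The independent pool $\mathcal P_{h+1}$ meets $\mathcal B$ except with probability $\delta'$, and we append its first menu in $\mathcal B$. If the length reaches $t-1$, then $\mathcal B$ is empty, because one more menu would give a share above $\Lambda^t\alpha_0/2=1$. ∎

**Lemma 4.3.** *With probability at least $1-\delta'$, trimming has the following two properties.*

*(a) $\mathbb P(W\setminus W')\le\theta/M^2$.*

*(b) If $|w|^2\le2B^2$ and $s^2=w^\top\Sigma w>1$, then $\mathbb E[\mathbf 1_{W'}(w\cdot x)^2]\ge s^2/(32\Gamma)$.*

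*Proof.* Subsets of $W$ defined by at most two quadratic inequalities in $x$ have VC dimension $O(d^2)$. So, with probability $1-\delta'$, their empirical and true masses all differ by at most $1/(8\Gamma)\le\theta/(2M^2)$.

Discarding a menu multiplies $\det\Sigma$ by $1-x^\top\Sigma^{-1}x/n_0\le e^{-\Gamma/n_0}$. The eigenvalues of $\Sigma$ always lie between $1/(4B^2)$ and $1/(4B^2)+X^2$. Hence at most a fraction $\theta/(2M^2)$ of the $n_0$ menus is discarded. All kept menus lie in $W'$, which proves (a).

For (b), we have $n_0^{-1}\sum_{\rm kept}(w\cdot x)^2\ge s^2-\frac12\ge s^2/2$, and every term is at most $\Gamma s^2$. Terms with $|w\cdot x|<s/2$ contribute at most $s^2/4$. So $\{Z\in W':|w\cdot x|\ge s/2\}$ has empirical mass at least $1/(4\Gamma)$, and true mass at least $1/(8\Gamma)$. ∎

### 4.2 Provable Convergence

Call a round *stalled* if

$$|\langle r,g\rangle|\le\tau\quad\text{for every }g=v\cdot\psi\text{ with }|v|\le1\text{ and }\|g\|\le\Gamma. \tag{4.1}$$

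The next lemma is the only place where the logit form is used.

**Lemma 4.4.** *Suppose a stalled round contains a good seed with a subregion as in Lemma 4.2, and Lemma 4.3 holds for each of its item pairs. Then her function $a$ satisfies $\operatorname{dist}(a,q)\le10\theta$.*

*Proof.* **Step 1: $a$ is close to $p$.** Let $g_0=\tilde p-a$, so that $\|g_0\|\le2$. Since $q(Z,\cdot)$ lies in the simplex and $a(Z,\cdot)$ is a projection onto it, $\langle q-a,g_0\rangle\le0$. By Lemma 4.1 and (4.1),

$$\|g_0\|^2\le\langle\tilde p-q,g_0\rangle\le3\rho\|g_0\|+\tau .$$

As $\tau\le\rho^2$, we get $\|g_0\|\le4\rho$, and so $\|p-a\|\le7\rho$.

Let $\mathcal K'=\{Z\in\mathcal K:|g_0(Z,\cdot)|\le\eta\}$. Then

$$\mathbb P(\mathcal K')\ge1-2\theta-16\rho^2/\eta^2\ge1-3\theta.$$

On $\mathcal K'\setminus\mathcal B$ every item has $|p_j-a_j|\le2\eta$. On all of $\mathcal K'$ we have $|p_j|\le\sqrt H$.

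**Step 2: items with small $a_j$.** Let $g$ be the indicator in (3.2), so that $\|g\|\le\sqrt M\le\Gamma$. Then $\langle a,g\rangle\le\theta$, and

$$\langle q,g\rangle\le\langle a,g\rangle+7\rho\sqrt M+\tau\le2\theta. \tag{4.2}$$

**Step 3: the IIA test.** Fix $i<j$. On $W'$ put

$$w=(\beta_k,-1),\qquad u=w\cdot x=\log\frac{q_ia_j}{q_ja_i},\qquad s=\max\{1,|\Sigma^{1/2}w|\}.$$

Also put $\nu=q_ia_j+q_ja_i$, which is defined on all menus, and $\chi(u)=\min\{u^2,|u|\}$. On $W'$,

$$|u|\le s\sqrt\Gamma,\qquad q_ia_j-q_ja_i=\nu\tanh(u/2).$$

We will bound $J=\mathbb E[\mathbf 1_{W'}\,\nu\,\chi(u)]$. Consider

$$g_1=\mathbf 1_{W'}\frac us\,\big(p_j\mathbf 1_{y=i}-p_i\mathbf 1_{y=j}\big).$$

This is the first vector in (3.3) contracted with $(\Sigma^{1/2}w/s)\otimes m_k$, which has norm at most 1. Also $\|g_1\|\le\sqrt\Gamma$, so (4.1) applies. By antisymmetry, $\langle p,g_1\rangle=0$ exactly. Hence

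$$\mathbb E\big[\mathbf 1_{W'}\,u\,(q_ip_j-q_jp_i)\big]\le s\tau. \tag{4.3}$$

On $W'\setminus\mathcal B$, replacing $p$ by $a$ changes $q_ip_j-q_jp_i$ by at most $2\eta(q_i+q_j)\le\theta\nu/2$, because $a_i,a_j\ge\theta/M$. We use the elementary inequalities

$$u\tanh(u/2)\ge0.46\,\chi(u),\qquad \theta|u|/2\le\chi(u)/5+\theta^2/2.$$

They give

$$u(q_ip_j-q_jp_i)\ge\nu\big(\chi(u)/4-\theta^2/2\big)\qquad\text{on }W'\setminus\mathcal B.$$

On $W'\cap\mathcal B$, this inequality fails by at most $s\sqrt{\Gamma H}+s\sqrt\Gamma\le2s\Gamma H$. Since $2\gamma\Gamma H=\tau$, combining with (4.3) yields

$$J\le2\theta^2\,\mathbb E\nu+8s\tau. \tag{4.4}$$

**Step 4: removing the scale $s$.** The scale $s$ may be exponentially large, so (4.4) does not yet suffice. Suppose $s>1$, and consider

$$g_2=\mathbf 1_{W'}(u/s)^2\big(a_j\mathbf 1_{y=i}+a_i\mathbf 1_{y=j}\big).$$

This is the second vector in (3.3) contracted with $(\Sigma^{1/2}w/s)^{\otimes2}$, and $\|g_2\|\le\Gamma$.

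On $W'\setminus\mathcal B$ we have $p_i\ge a_i/2$ and $p_j\ge a_j/2$, so $p_ia_j+p_ja_i\ge(\theta/M)^2$. On $W'\cap\mathcal B$ this bound fails by at most $2H$. Lemma 4.3(b) and (4.1) now give

$$\frac{\mathbb E[\mathbf 1_{W'}\,\nu u^2]}{s^2}=\langle q,g_2\rangle\ge\langle p,g_2\rangle-\tau\ge\frac{\theta^2}{32M^2\Gamma}-2\tau\ge\frac{\theta^2}{64M^2\Gamma}.$$

On $W'$ we have $\chi(u)\ge u^2/(s\sqrt\Gamma)$. Using $\rho\le\theta/M$, we conclude that

$$J\ge\frac{s\,\theta^2}{64M^2\Gamma^{3/2}}\ge16s\tau.$$

The last term of (4.4) is therefore at most $J/2$. If instead $s=1$, that term is $8\tau\le\theta^2/M^2$. In both cases,

$$J\le4\theta^2\,\mathbb E\nu+\theta^2/M^2. \tag{4.5}$$

**Step 5: summing over pairs.** On every menu, $q_i-a_i=\sum_j(q_ia_j-q_ja_i)$. Thus

$$\tfrac12\sum_i|q_i-a_i|\le\sum_{i<j}|q_ia_j-q_ja_i|\le\sum_{i<j}\nu_{ij}\le1 .$$

We split the expectation of the second sum into four parts.

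- Menus outside $\mathcal K'$ contribute at most $3\theta$.
- Pairs containing an item with $a_i<\theta/M$ contribute at most $\langle q+a,g\rangle\le3\theta$, by (4.2).
- The sets $W\setminus W'$ contribute at most $\theta$ in total, by Lemma 4.3(a).
- On $W'$ we have $|q_ia_j-q_ja_i|\le\nu\sqrt{\chi(u)}$. By Cauchy–Schwarz and (4.5), these terms contribute at most $(\sum_{i<j}J_{ij})^{1/2}\le3\theta$.

The total is at most $10\theta$. ∎

**Lemma 4.5.** *Compression returns a frame $\phi'$. For every $f=v\cdot\Psi$ with $|v|^2\le2$,*

$$G_k(\phi')\le\|q-f\|^2+1/R.$$

*Proof.* We have $A\preceq\hat A\preceq A+I/(4R)$, so $\mathbb E\sum_j\Psi'\Psi'^\top\preceq I$. Projection and truncation preserve this inequality, and $\phi'$ is a frame.

Let $\mu=\mathbb E_k\Psi'$, so that $|\mu|\le1$. Then

$$|\mu|^2=\max_{v'}\big(2v'\cdot\mathbb E_k\Psi-v'^\top\hat Av'\big)\ge2\langle q,f\rangle-\|f\|^2-\frac1{2R}.$$

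Since $C\succeq\alpha_0\mu\mu^\top$, Fact 2.1 gives $|V^\top\mu|^2\ge|\mu|^2-1/(4R)$.

Truncation moves the mean by at most $\mathbb E_k|V^\top\Psi'|^2/L\le K/L=1/(8R)$. It therefore lowers the squared norm of the mean by at most $1/(4R)$. Subtracting the resulting bound from $\|q\|^2$ proves the claim. ∎

**Lemma 4.6.** *At most $\delta R/4$ of the $R$ rounds fail to be stalled.*

*Proof.* Taking $f=p$ in Lemma 4.5 and using (2.1), every round increases $G_k$ by at most $1/R$.

If a round is not stalled, choose $g$ as in (4.1) with $\langle r,g\rangle>\tau$, and take $f=p+(\tau/\Gamma^2)g$. Its coefficient vector has squared norm at most 2, and

$$\|q-f\|^2\le\|r\|^2-\frac{2\tau^2}{\Gamma^2}+\frac{\tau^2}{\Gamma^2}\le G_k(\phi)-\frac{\tau^2}{\Gamma^2}.$$

The gap starts at no more than 1 and is never negative. Hence there are at most $2\Gamma^2/\tau^2\le\delta R/4$ such rounds. ∎

### 4.3 Sample Complexity

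**Panel length.** We have

$$\rho^{-2}=O(\alpha_0^{-1/t}M^2\epsilon^{-5}),\qquad K\le1/\alpha_0,\qquad \log(1/\zeta_0)=O\Big(t\log\frac{M}{\alpha_0\epsilon\delta}\Big).$$

Substituting into (3.1) gives the value of $T$ in Theorem 4.1.

**Number of decision makers and running time.** Put $Q=dM\log B/(\alpha_0\epsilon\delta)$. The quantities $1/\rho$, $1/\eta$, $H$, $\Gamma$, $1/\tau$, $1/\gamma$, $R$ and $L$ are $Q^{O(1)}$. The quantities $1/\zeta_0$ and $1/\delta'$ are $Q^{O(t)}$.

Each round therefore has $Q^{O(t)}$ subregions and tests. Every estimated statistic has dimension, magnitude and inverse accuracy at most $Q^{O(t)}$. In particular, $\hat A\succeq I/(8R)$ bounds $\Psi'$. These bounds do not grow from round to round, because compression restores dimension $K$ and magnitude $L$.

To evaluate $\phi^{(n+1)}$ on a whole menu, we evaluate $\phi^{(n)}$ on that menu once and perform $Q^{O(t)}$ further operations. The total number of decision makers and of operations is thus $Q^{O(t)}$.

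### 4.4 Proof of the Main Theorem

*Proof of Theorem 4.1.* Each seed is a good seed of type $k$ with probability at least $\alpha_0/2$. So a round contains one except with probability $\delta'$, and we follow the first.

In each round, the analysis relies on the following events:

- the estimate of $C_t$ is accurate, a good seed exists, and her center is accurate;
- at most $t$ estimates $\hat S$ and $t$ pools, along the path in Lemma 4.2, behave as claimed;
- Lemma 4.3 holds for the $\binom M2$ item pairs of the resulting subregion;
- the two estimates in the compression step are accurate.

Each event uses fresh data and fails with conditional probability at most $\delta'$. Including the estimate of the new decision maker's center, the total failure probability is at most $(4R(t+M^2)+1)\delta'\le\delta/4$.

By Lemma 4.6, round $n^*$ is stalled except with probability $\delta/4$. By Lemma 4.1, the new decision maker is a good seed for that round except with probability $\delta/4$.

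When none of these failures occurs, Lemma 4.4 gives a center $c$ whose function $a$ satisfies $\operatorname{dist}(a,q)\le10\theta$. The new decision maker's center is within $6\rho$ of $c$. Projection onto the simplex is 1-Lipschitz, so $\|\hat q-a\|\le6\rho$. Therefore

$$\operatorname{dist}(\hat q,q)\le10\theta+3\rho\sqrt M\le11\theta=\epsilon .$$

Section 4.3 supplies the complexity bounds. ∎

*Proof of Corollary 4.1.* Match each estimate to the true type of its decision maker. Types lighter than $\epsilon/K$ have total mass at most $\epsilon$. For any other type, the expected cost is at most $2\epsilon$. Finally, the empirical distribution of $n\ge K/\epsilon^2$ types has expected total variation distance at most $\frac12\sqrt{K/n}\le\epsilon/2$ from $(\alpha_k)$. ∎

*Proof of Corollary 4.2.* Apply Theorem 4.1 with accuracy $\Delta/5$ and failure probability $\delta/(4n)$ to $n$ new decision makers. Except with probability $\delta/4$, estimates from the same type are within $2\Delta/5$ of each other, and estimates from different types are at least $3\Delta/5$ apart.

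Estimate all pairwise distances to within $\Delta/20$ on fresh menus, with total failure probability $\delta/4$, and threshold them at $\Delta/2$. This yields the true partition.

It remains to analyze an estimator that is given the true partition. Let $n_k$ be the size of segment $k$ and put $\hat\alpha_k=n_k/n$. Except with probability $\delta/4$, we have $n_k\ge\alpha_0n/2$ and $|\hat\alpha_k-\alpha_k|\le\omega$ for all $k$.

Take one choice from each member of segment $k$. Maximize the concave log-likelihood over $|\beta|\le B$ to within 1. The ellipsoid method does this in time polynomial in $d$, $M$, $n$ and $\log B$. Call the result $\hat\beta_k$.

Fix a $(1/n)$-net of the ball with at most $(3Bn)^d$ points. Each log-probability is 2-Lipschitz in $\beta$. So the net point nearest to $\hat\beta_k$ has likelihood ratio at least $e^{-3}$ against $\beta_k$, and its model is within distance $2/n$ of the fitted one.

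For a fixed net point whose model is at distance $D$ from $q_k$, the square root of the likelihood ratio has mean at most $e^{-n_kD^2/2}$. Markov's inequality and a union bound show that, except with probability $\delta/4$, every selected net point satisfies

$$D^2\le\frac{2\big(d\log(3Bn)+2+\log(4K/\delta)\big)}{n_k}.$$

By the choice of $n$, this gives $D+2/n\le\omega$. ∎

**Additional discussion.** The panel length must grow with $K$. Suppose the $K$ types are equally likely and more than $2\epsilon$ apart. An accurate $\hat q$ then determines the type, while $T$ choices carry at most $T\log M$ nats about it. Fano's inequality gives $T=\Omega(\log K/\log M)$. For fixed $M$, $\epsilon$ and $\delta$, Theorem 4.1 comes within a polylogarithmic factor of this bound in quasi-polynomial time. In polynomial time it reaches $O(K^c)$ for every fixed $c>0$.

## 5 Conclusion

When menus are drawn independently of type, a finite mixture of logits can be learned in polynomial time from a panel whose length does not depend on the number of attributes, their distribution, or the size of the tastes. For separated types with weights bounded below, the same method recovers the consumer segments exactly, after which each segment is an ordinary logit problem.

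The polynomials in our bounds are large, and we make no claim about practical running time. Three questions remain open in this distribution-free setting:

1. Does a panel length polylogarithmic in $K$ suffice in polynomial time?
2. Can the dependence of $T$ on $M$ be removed?
3. Can taste vectors be recovered efficiently without separation?
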